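# Identifying causal features and their stimulation effects without faithfulness in diffusion networks with positive gain and sublinear coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Can passive recordings predict the effect of stimulating a brain feature, when hidden processes drive both the feature and the response and receive feedback from them? We prove that they can within a nonparametric class of stationary diffusion networks with smooth, dissipative dynamics and nondegenerate noise. Each feature must be recorded in continuous time, have its own additive noise, and respond to a scalar total input with a gain bounded away from zero. The couplings into and out of the features must grow sublinearly. The graph, the mechanisms and the finite number of hidden variables are unknown. Within this class, the law of the recording determines the effect of every bounded stimulation of the features, with no faithfulness, genericity or instrument. One independence statement per feature then separates causes from non-causes. Under fixed bounds on the dimension and the mechanisms, we obtain uniformly consistent estimation and control of false positives, though no rate. Counterexamples show that identification can fail with linear couplings or without the gain condition.

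## 1 Introduction

Choosing a target for brain stimulation requires knowing which features of brain activity influence behaviour, and how. Most of the brain goes unrecorded, so a feature may predict a response only because the two share a hidden input.

Mastakouri, Schölkopf and Janzing [1] approached this problem through the fact that the state $M$ of a feature is caused by its own previous state $P$. Under faithfulness, if $M$ and a later response $R$ are dependent and $P\perp\!\!\!\perp R\mid M$, then $M$ causes $R$ (see also [2]). This condition is not necessary: in their Table 1, the missed causes amount to between 31.5% and 80.8% of the candidates. Their later criterion [3] is also necessary for direct unconfounded causes, under restrictions that include memoryless hidden parents of the target. Neither criterion is complete for confounded causes, and neither predicts what a given stimulation waveform will do.

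For linear Gaussian dynamics, such a prediction is in general impossible. Systems with identical recordings can respond differently to the same stimulus [4].

We show that this obstruction disappears when the couplings grow sublinearly, as they do in firing-rate models with saturating activation functions. We work with stationary diffusions and follow the dependence of a feature on its previous state in continuous time. Under Assumptions 1–5 below, the recording determines its own joint law with the *intrinsic noise* of every feature, although that noise is never observed. All stimulation effects follow from this joint law (Theorem 1). The class has no exceptional networks, and this allows uniformly consistent inference on bounded subclasses (Theorem 2). For tanh networks without ties among the parents of a node, the method also identifies the whole hidden network upstream of the recording (Theorem 3).

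## 2 Methods

### 2.1 Definitions and notations

We use the following classes of functions on Euclidean space.

- A function is *regular* if it is smooth and each derivative of order at least one is bounded. The bounded regular functions form $C_b^\infty$.
- A function is *exponentially bounded* if $|\varphi(x)|\le Ce^{C|x|}$ for some $C$.
- $\mathcal E$ consists of the smooth functions whose derivatives of each order, including zero, are exponentially bounded.

A *dominated limit* is a pointwise limit of functions with a common exponential bound. A function also denotes the operator of multiplication by it, and $[U,V]=UV-VU$. The standard facts (F1)–(F3) about diffusions that we use are stated in Appendix A.1.

### 2.2 Formal problem description

A *network* has state $X=(M^1,\dots,M^n,H)$. The $M^i$ are real-valued candidate features and $H\in\mathbb R^d$ is the rest of the system. Writing $X^{-i}$ for all coordinates other than $M^i$,

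$$
dM^i_t=F_i\big(M^i_t,\,g_i(X^{-i}_t)\big)\,dt+dW^i_t,\qquad
dH_t=c(X_t)\,dt+\sigma(H_t)\,dB_t,\qquad R_t=r(X_t).
\tag{1}
$$

The scalar $g_i$ is the total input to feature $i$. The response $R$ may be vector-valued. We record only $O=(M^1,\dots,M^n,R)$. The dimension $d$ and all functions in (1) are unknown. A constant noise amplitude for $M^i$ can be read from its quadratic variation, so we have scaled it to one.

For some $\varepsilon,C>0$ we assume the following.

**Assumption** (1). *Smoothness: $F_i,g_i,c,r$ are regular, and the $d\times d$ matrix $\sigma$ has entries in $C_b^\infty$.*

**Assumption** (2). *Intrinsic noise: $W=(W^1,\dots,W^n)$ and $B$ are independent standard Brownian motions, and $\sigma\sigma^\top\succeq\varepsilon I$.*

**Assumption** (3). *Positive gain: $\partial_zF_i(m,z)\ge\varepsilon$.*

**Assumption** (4). *Sublinear coupling: $g_i(y)=o(|y|)$ as $|y|\to\infty$, and $c(x+se_i)=o(s)$ as $s\to\infty$ for each $x$, where $e_i$ is the coordinate direction of $M^i$.*

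**Assumption** (5). *Stability: the full drift $b$ satisfies $x\cdot b(x)\le C-\varepsilon|x|^2$, and $X$ is stationary.*

Assumption 3 holds for any additive mechanism $F_i(m,z)=f_i(m)+z$. It places no restriction on the signs of connections, because $g_i$ need not be monotone. Hidden variables may have memory, confound any features and the response, and receive feedback.

A *stimulation* starts from the stationary state at time $0$ and adds $u^i_t\,dt$ to the equation of $M^i$. Here $u$ is a bounded, progressively measurable functional of the recording since time $0$, so closed-loop protocols are included. A deterministic $u$ is a *waveform*. We call $M^i$ a *cause* of $R$ if some waveform applied to $M^i$ alone changes the law of $(R_t)_{t\ge0}$.

**Theorem 1.** *Let two networks, possibly of different dimensions, satisfy Assumptions 1–5 and have the same law of the process $O$. Then:*

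*(a) They have the same joint law of $(O_t,W_t)_{t\ge0}$, where $W_0=0$.*

*(b) They have the same law of $O$ under every stimulation.*

*(c) They have the same causes of $R$. In either network, $M^i$ is a cause of $R$ if and only if*

$$(W^i_t)_{t\ge0}\not\perp\!\!\!\perp (R_t)_{t\ge0}.$$

### 2.3 Proof of Theorem 1

We collect hidden quantities whose joint law with $O$ must agree in the two networks. Large shifts of a feature show that the quadratic variation rate of its input is one of them, after an increasing change of scale of the input. Sublinearity then lets us pass to the increments of the input, and ergodicity to the input itself.

Let $\pi$ be the stationary law, $P_t$ the transition semigroup, and $A=\mathrm{diag}(I_n,\sigma\sigma^\top)$. Put

$$L=\tfrac12\operatorname{tr}(A\nabla^2)+b\cdot\nabla,\qquad \Gamma(a,a')=\nabla a^\top A\nabla a',\qquad\Gamma(a)=\Gamma(a,a).$$

Then $[L,a]=\Gamma(a,\cdot)+La$, where $La$ is the function obtained by applying $L$ to $a$. Tildes mark objects of the second network.

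Exponentially bounded Borel functions $\varphi,\tilde\varphi$ are *matched*, written $\varphi\sim\tilde\varphi$, if

$$\mathbb E[\Xi(O)\varphi(X_0)]=\mathbb E[\Xi(\tilde O)\tilde\varphi(\tilde X_0)]$$

for every bounded measurable functional $\Xi$ of the recording on $(-\infty,0]$. The hypothesis of the theorem says that $1\sim1$. Matched functions have equal stationary means.

Matching is preserved by linear combinations, dominated limits, integration over a bounded parameter interval under a common exponential bound, and changes on Lebesgue null sets. It is preserved by multiplication by a coordinate of $O$. By stationarity and the Markov property, it is also preserved by $(P_t,\tilde P_t)$.

A pair of linear maps $U:\mathcal E\to\mathcal E$ and $\tilde U:\tilde{\mathcal E}\to\tilde{\mathcal E}$ is *admissible* if it sends matched pairs in $\mathcal E\times\tilde{\mathcal E}$ to matched pairs. A pair of functions in $\mathcal E\times\tilde{\mathcal E}$ is *exposed* if multiplication by it is admissible. **Every construction below is made in both networks, and we usually name only the first member of a pair.**

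Linear combinations and compositions of admissible operators are admissible. The coordinates of $O$ are exposed. The generator is admissible, because $L\varphi$ is the dominated limit of $(P_t\varphi-\varphi)/t$.

Let $\mathcal A$ be the algebra of exposed pairs with both members in $C_b^\infty$. It is closed under $\Gamma$, since $[[L,a],a']=\Gamma(a,a')$.

**Lemma 1.** *Let $a=(a_1,\dots,a_k)$ be exposed functions of at most linear growth. If $\varphi\sim\tilde\varphi$ lie in $\mathcal E\times\tilde{\mathcal E}$, then $h(a)\varphi\sim h(\tilde a)\tilde\varphi$ for every bounded Borel $h$. Moreover, the processes $a(X)$ and $\tilde a(\tilde X)$ have the same law.*

*Proof.* The Taylor series of $\cos(\theta\cdot a)$ and $\sin(\theta\cdot a)$ are dominated by $e^{|\theta||a|}$. Hence $h(a)$ is exposed for every trigonometric polynomial $h$, and the monotone class theorem gives the first claim.

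For trigonometric $h_j$ and $t_1<\dots<t_p$,

$$\mathbb E\prod_j h_j(a(X_{t_j}))=\pi\big(h_1(a)P_{t_2-t_1}h_2(a)\cdots P_{t_p-t_{p-1}}h_p(a)\big).$$

The right side is the mean of an admissible operator applied to $1$, so it agrees in the two networks. $\square$

**Lemma 2.** *Let $D=\xi\cdot\nabla+v$ be admissible. Suppose that, in both networks, $\xi\in C_b^\infty$ and $v\in\mathcal E$ has at most linear growth. Let $\psi_t$ be the flow of $\xi$. Then for every real $t$ the operator*

$$e^{tD}\varphi=\exp\Big(\int_0^t v\circ\psi_\tau\,d\tau\Big)\,\varphi\circ\psi_t$$

*is admissible, and $a\circ\psi_t\in\mathcal A$ for all $a\in\mathcal A$.*

*Proof.* The map $\psi_t$ is regular, so $e^{tD}$ preserves $\mathcal E$ and composition with $\psi_t$ preserves $C_b^\infty$. The second claim follows from the first because $e^{tD}ae^{-tD}=a\circ\psi_t$. Replacing $D$ by $tD$, it suffices to treat $e^D$.

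Let $\Sigma=\mathrm{diag}(I_n,\sigma)$ and $\mathbf W=(W,B)$. Start the diffusion at $x$ and set

$$Y_t=\int_0^t(\Sigma^{-1}\xi)(X_\tau)\cdot d\mathbf W_\tau+\int_0^t v(X_\tau)\,d\tau .$$

Define $I_j$ by $\exp(\kappa Y_t-\frac12\kappa^2\langle Y\rangle_t)=\sum_j\kappa^jI_j(t)$. Then $I_0=1$, and $dI_j=I_{j-1}\,dY$ with $I_j(0)=0$ for $j\ge1$. Put $U_j(t)\varphi(x)=\mathbb E^x[I_j(t)\varphi(X_t)]$. Itô's formula for $I_j(\tau)\,P_{t-\tau}\varphi(X_\tau)$ gives

$$U_0(t)=P_t,\qquad U_j(t)\varphi=\int_0^tU_{j-1}(\tau)\,DP_{t-\tau}\varphi\,d\tau .$$

The required integrability and exponential bounds follow from (F1), (F2), the bound $\langle Y\rangle_t\le Ct$, and

$$\sum_j\kappa^j|I_j(t)|\le\exp\big(\kappa|Y_t|+\tfrac12\kappa^2\langle Y\rangle_t\big)\qquad(\kappa>0).$$

By induction, each $U_j(t)$ sends matched pairs in $\mathcal E\times\tilde{\mathcal E}$ to matched pairs. By dominated convergence, so does $\sum_j t^{-j}U_j(t)$. Girsanov's theorem and a rescaling of time show that this sum, applied to $\varphi$, equals

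$$\mathbb E\Big[\exp\Big(\int_0^1v(X'_\tau)\,d\tau\Big)\varphi(X'_1)\Big],\qquad dX'=(\xi+tb)(X')\,d\tau+\sqrt t\,\Sigma(X')\,d\mathbf W,\quad X'_0=x .$$

As $t\downarrow0$, Gronwall's inequality gives $X'_\tau\to\psi_\tau(x)$ in probability, uniformly on $[0,1]$. The bound (F1) is uniform in $t\le1$. Hence these expectations have the dominated limit $e^D\varphi(x)$. $\square$

Now fix one feature and drop its index. Write $x=(m,y)$, where $y$ collects all other coordinates. Let $f(m,y)=F(m,g(y))$ be the drift of $m$, and $\mu(m,y)$ the drift of $y$. Assumptions 1 and 4 give $\mu(m+s,y)=o(s)$ as $s\to\infty$.

By Arzelà–Ascoli, there is a sequence $s\to\infty$, common to both networks, along which

$$\frac1s\int_0^s\big(F(\tau,z)-F(\tau,0)\big)\,d\tau\to\Phi(z),\qquad \frac{f(s,0)}s\to\ell .$$

The first convergence is locally uniform with all derivatives. The limit $\Phi$ is regular and satisfies $\Phi'\ge\varepsilon$. Define the *rescaled input*

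$$\gamma=\Phi(g)-\pi(\Phi(g)).$$

It is regular and sublinear. Since $\Phi$ is invertible, $f$ is a continuous function of $(m,\gamma)$.

**Lemma 3.** *Let $a\in\mathcal A$. Then $\Gamma(\gamma)$ and $\Gamma(\gamma,a)$ belong to $\mathcal A$. Composition with the flow of $A\nabla(\gamma-a)$ preserves $\mathcal A$.*

*Proof.* The operator $Z=[L,m]=\partial_m+f$ is admissible. By Lemma 2, so is

$$e^{sZ}\varphi(m,y)=e^{Q_s(m,y)}\varphi(m+s,y),\qquad Q_s(m,y)=\int_0^sf(m+\tau,y)\,d\tau .$$

Let $A_y$ be the $y$-block of $A$, which does not depend on $m$, and let $\Gamma_y$ be the corresponding part of $\Gamma$. Put

$$\mu_s=\mu(m+s,y),\qquad L_s=\tfrac12\operatorname{tr}(A_y\nabla_y^2)+\mu_s\cdot\nabla_y,\qquad V_s=\tfrac12(f^2+\partial_mf)(m+s,y).$$

The admissible operator $K=L-\frac12Z^2=L_0-V_0$ differentiates only in $y$. Its conjugate $K_s=e^{sZ}Ke^{-sZ}$ is admissible and equals $e^{Q_s}(L_s-V_s)e^{-Q_s}$. That is,

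$$K_s\varphi=L_s\varphi-\Gamma_y(Q_s,\varphi)+\Big(\tfrac12\Gamma_y(Q_s)-L_sQ_s-V_s\Big)\varphi. \tag{2}$$

For $s\ge1$, the field $s^{-1}\nabla_yQ_s$ and each of its derivatives are bounded uniformly in $s$. Along our sequence, locally uniformly,

$$s^{-1}\nabla_yQ_s\to\nabla_y\gamma,\qquad s^{-1}\mu_s\to0,\qquad s^{-2}V_s\to\tfrac12\ell^2 .$$

The coefficients of $s^{-2}K_s$ are bounded by $C(1+|x|)^2$. So $s^{-2}K_s\varphi$ has the dominated limit $\frac12(\Gamma(\gamma)-\ell^2)\varphi$, and the pair $(\Gamma(\gamma)-\ell^2,\ \tilde\Gamma(\tilde\gamma)-\tilde\ell^2)$ is exposed.

We have $\inf\Gamma(\gamma)=0$. Otherwise $\gamma$ would increase at least linearly along the flow of the bounded field $A\nabla\gamma$, contradicting sublinearity. The same holds for $\tilde\gamma$. The two exposed functions have equal laws by Lemma 1, and both stationary laws have full support. Comparing infima gives $\ell^2=\tilde\ell^2$. Thus $\Gamma(\gamma)\in\mathcal A$.

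Next, $D_s=s^{-1}(K-K_s)$ is an admissible first-order operator. Its vector field has zero $m$-component and $y$-component

$$\xi_s=s^{-1}\big(A_y\nabla_yQ_s+\mu_0-\mu_s\big).$$

These fields are uniformly bounded in $C_b^\infty$ and converge locally uniformly to $A\nabla\gamma$. Hence $[D_s,a]=\xi_s\cdot\nabla a$ converges boundedly to $\Gamma(\gamma,a)$, which therefore belongs to $\mathcal A$.

For fixed $s$, the zeroth-order coefficient of $D_s$ has at most linear growth. Indeed $f(m+s,y)-f(m,y)$ is bounded, so $V_s-V_0$ grows at most linearly. Lemma 2 thus applies to $D_s-[L,a]$, and the flow of $\xi_s-A\nabla a$ preserves $\mathcal A$. These flows converge pointwise to the flow of $A\nabla(\gamma-a)\in C_b^\infty$. Bounded convergence finishes the proof. $\square$

**Lemma 4.** *At every point $x_0$ of either network, $\nabla\gamma(x_0)=\nabla a(x_0)$ for some $a\in\mathcal A$.*

*Proof.* The argument is symmetric, so consider the first network. The gradients at $x_0$ of elements of $\mathcal A$ form a linear subspace. Choose $a\in\mathcal A$ whose gradient at $x_0$ is the $A(x_0)$-orthogonal projection of $\nabla\gamma(x_0)$ onto it. With $\chi=\gamma-a$,

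$$\Gamma(\chi,a')(x_0)=0\qquad\text{for all }a'\in\mathcal A. \tag{3}$$

Let $\psi_t$ be the flow of $A\nabla\chi$. By Lemma 3, both $\Gamma(\chi)=\Gamma(\gamma)-2\Gamma(\gamma,a)+\Gamma(a)$ and $\Gamma(\chi)\circ\psi_t$ belong to $\mathcal A$. The group property of the flow and (3) give

$$\frac d{dt}\Gamma(\chi)(\psi_tx_0)=\Gamma\big(\chi,\Gamma(\chi)\circ\psi_t\big)(x_0)=0 .$$

Since $\frac d{dt}\chi(\psi_tx_0)=\Gamma(\chi)(\psi_tx_0)$, it follows that

$$\chi(\psi_tx_0)=\chi(x_0)+t\,\Gamma(\chi)(x_0).$$

But $|\psi_tx_0|=O(t)$ and $\chi$ is sublinear. Hence $\Gamma(\chi)(x_0)=0$. As $A$ is positive definite, $\nabla\chi(x_0)=0$. $\square$

**Lemma 5.** *The rescaled input $\gamma$ is exposed.*

*Proof.* We first show that $[L,\gamma]$ is admissible. Choose a countable subset of $\mathcal A$ that is dense for locally uniform $C^1$ convergence of both members. At every point, its gradients span the same space as those of $\mathcal A$.

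For a finite, possibly empty, tuple $a_1,\dots,a_k$ from this subset, let $G=(\Gamma(a_j,a_l))_{j,l}$. The empty determinant is $1$. On the open set $\{\det G>0\}$, define

$$\beta=G^{-1}\big(\Gamma(a_j,\gamma)\big)_j,\qquad \rho=\nabla\gamma-\sum_j\beta_j\nabla a_j .$$

Direct calculation gives

$$\rho^\top A\rho=\Gamma(\gamma)-\sum_j\beta_j\Gamma(a_j,\gamma), \tag{4}$$

$$L\gamma=\sum_j\Big(\beta_jLa_j+\tfrac12\Gamma(\beta_j,a_j)\Big)+b\cdot\rho+\tfrac12\operatorname{tr}(A\nabla\rho).$$

For an integer $p\ge1$, let $E=\{\det G\ge1/p,\ \rho=0\}$. The derivative of a smooth function vanishes almost everywhere on its zero set. So, almost everywhere on $E$,

$$[L,\gamma]\varphi=\sum_j\Big(\beta_j[L,a_j]\varphi+\tfrac12\Gamma(\beta_j,a_j)\varphi\Big). \tag{5}$$

By Lemma 4, these countably many sets $E$ cover the first state space, and their counterparts $\tilde E$ cover the second. List them in the same order in both networks, and remove from each set its predecessors.

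For each resulting set $E$, consider $1_E\beta_j$ and $1_E\Gamma(\beta_j,a_j)$. By (4), Cramer's rule and the quotient rule, they are bounded Borel functions of finitely many elements of $\mathcal A$, given by the same formulas in both networks. If $\varphi\sim\tilde\varphi$ lie in $\mathcal E\times\tilde{\mathcal E}$, then Lemma 1 and (5) give

$$1_E[L,\gamma]\varphi\sim1_{\tilde E}[\tilde L,\tilde\gamma]\tilde\varphi .$$

Summing over the partition by dominated convergence shows that $[L,\gamma]$ is admissible.

It follows that

$$J_t:=[P_t,\gamma]=\int_0^tP_\tau[L,\gamma]P_{t-\tau}\,d\tau$$

is admissible. Let $\Xi=\prod_{j=1}^kh_j(O_{t_j})$, with trigonometric $h_j$ and $t_1<\dots<t_k=0$. Take any $t_0<t_1$ and put $\delta_j=t_j-t_{j-1}$. Regarding each $h_j$ as a function of the state, the Markov property gives

$$\mathbb E\big[\Xi\,\big(\gamma(X_{t_j})-\gamma(X_{t_{j-1}})\big)\varphi(X_0)\big]=\pi\big(P_{\delta_1}h_1\cdots J_{\delta_j}h_j\cdots P_{\delta_k}h_k\varphi\big),$$

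where only the $j$th semigroup factor is replaced by $J_{\delta_j}$. This agrees in the two networks. Summing over $j$, so does

$$\mathbb E\big[\Xi\,\big(\gamma(X_0)-\gamma(X_{t_0})\big)\varphi(X_0)\big].$$

Average $t_0$ over $[t_1-T,t_1)$ and let $T\to\infty$. By the $L^2$ ergodic theorem, the average of $\gamma(X_{t_0})$ tends to $\pi(\gamma)=0$. Thus $\mathbb E[\Xi\,\gamma(X_0)\varphi(X_0)]$ agrees in the two networks. The monotone class theorem gives $\gamma\varphi\sim\tilde\gamma\tilde\varphi$. $\square$

*Proof of Theorem 1.* (a) Apply Lemma 5 to every feature. By Lemma 1, the process $(O,\gamma_1(X),\dots,\gamma_n(X))$ has the same law in both networks.

The drift of feature $i$ has the form $b_i=\Psi_i(m^i,\gamma_i)$, and likewise $\tilde b_i=\tilde\Psi_i(m^i,\tilde\gamma_i)$. Also $b_i=[L,m^i]1\sim\tilde b_i$. Lemma 1 gives

$$\pi\big(h(m^i,\gamma_i)\,b_i\big)=\tilde\pi\big(h(m^i,\tilde\gamma_i)\,\tilde b_i\big)$$

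for every bounded Borel $h$. So $\Psi_i=\tilde\Psi_i$ almost everywhere under the common law of their arguments. The continuous process $(O,b_1(X),\dots,b_n(X))$ therefore has the same law in both networks. Part (a) follows from

$$W^i_t=M^i_t-M^i_0-\int_0^tb_i(X_\tau)\,d\tau .$$

(b) For a bounded functional $\Xi$ of the recording on $[0,T]$, Girsanov's theorem gives its mean under the stimulation $u$ as

$$\mathbb E^u[\Xi(O)]=\mathbb E\Big[\Xi(O)\exp\Big(\int_0^Tu_t\cdot dW_t-\tfrac12\int_0^T|u_t|^2dt\Big)\Big]. \tag{6}$$

Since $u$ is a functional of $O$, the right side depends only on the law of $(O,W)$.

(c) If $R$ and $W^i$ are independent, (6) shows that no waveform at feature $i$ changes the law of $R$. Conversely, suppose that none does. Apply (6) to step waveforms and a bounded functional $\Xi(R)$ on $[0,T]$. Uniqueness of Laplace transforms shows that the conditional mean of $\Xi(R)$, given finitely many increments of $W^i$ in $[0,T]$, is constant. As $T$ and $\Xi$ are arbitrary, the two processes are independent. $\square$

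## 3 Results

### 3.1 One test per feature from a finite recording

Fix the dimension of $O$. A *bounded class* $\Theta$ consists of all networks satisfying Assumptions 1–5 with the following quantities fixed:

- the constants $\varepsilon,C$ and an upper bound on $d$;
- bounds on $\sup|\sigma|$, on the values of $F_i,g_i,c,r$ at the origin, and on the derivatives of each positive order of all these functions;
- a function $\omega(s)=o(s)$ with $|g_i(y)|\le\omega(|y|)$ and $|c(se_i)|\le\omega(s)$ for $s\ge0$.

For $\theta\in\Theta$, let $\kappa_i(\theta)$ be the Prokhorov distance between the joint path law of $(W^i,R)$ and the product of its marginals. Paths carry the topology of locally uniform convergence. By Theorem 1, $\kappa_i>0$ exactly for the causes of $R$.

Let $\Xi_1,\Xi_2,\dots$ enumerate the finite products of sines and cosines of rational linear forms in $O_t$, at rational times $t\ge0$. Their means $\nu_j(\theta)$ determine the law of $O$. Put $\Delta(\nu,\nu')=\sum_j2^{-j}|\nu_j-\nu'_j|$. We use the minimum distance method [5].

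---

**Algorithm 1:** Select the causes of $R$

**Input:** the recording on $[0,T]$, the class $\Theta$, a threshold $\eta_T$.

1. Set $\hat\nu_j=\frac2T\int_0^{T/2}\Xi_j(O_{t+\cdot})\,dt$ if $\Xi_j$ uses only times up to $T/2$. Otherwise set $\hat\nu_j=0$.
2. Let $\hat\theta_T$ be the first member of a fixed dense sequence in $\Theta$ that minimises $\Delta(\hat\nu,\nu(\theta))$ to within $1/T$.
3. For each $i$, select $M^i$ if $\kappa_i(\hat\theta_T)>\eta_T$.

---

**Theorem 2.** *Let $\Theta$ be a nonempty bounded class. Let $\kappa$ be one of the $\kappa_i$, or the mean of a bounded continuous functional of $O$ under a fixed waveform. Then for every $\eta>0$,*

$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(|\kappa(\hat\theta_T)-\kappa(\theta)|>\eta\big)\to0\qquad(T\to\infty).$$

*For every $\alpha\in(0,1)$ there are thresholds $\eta_T\to0$ with the following properties. For all $T$ and $\theta\in\Theta$, the probability of selecting any non-cause is at most $\alpha$. For each $\theta\in\Theta$, all causes are selected with probability tending to one.*

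*Proof.* By Arzelà–Ascoli, $\Theta$ is compact and metrisable for locally uniform convergence of the mechanisms, taken separately in each dimension.

Suppose $\theta_k\to\theta$. Assumption 5 bounds the second moments of the stationary laws uniformly, so these laws are tight. Along any subsequence on which they converge, Gronwall's inequality shows that the solutions converge in law jointly with their driving noise. The limit is stationary for $\theta$, and that stationary law is unique. Hence the law of $(O,W)$ is continuous in $\theta$. The same estimate applies with a fixed waveform added. So $\nu$ and $\kappa$ are continuous.

By Theorem 1, $\nu(\theta)=\nu(\theta')$ implies $\kappa(\theta)=\kappa(\theta')$. Compactness gives, for each $\eta>0$, a $\delta>0$ such that

$$\Delta(\nu(\theta),\nu(\theta'))<\delta\ \Longrightarrow\ |\kappa(\theta)-\kappa(\theta')|\le\eta. \tag{7}$$

Fix $j$, and let $e_\theta(S)$ be the expected absolute error of the time average of $\Xi_j$ over an interval of length $S$. It is continuous in $\theta$ and tends to zero as $S\to\infty$ by ergodicity. Splitting the interval into blocks gives $e_\theta(S)\le e_\theta(S_0)+2S_0/S$. For any $e>0$, finitely many of the open sets $\{\theta:e_\theta(S_0)<e\}$ cover $\Theta$. Therefore $\sup_\theta e_\theta(S)\to0$, and so $\sup_\theta\mathbb E_\theta\Delta(\hat\nu,\nu(\theta))\to0$. Since

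$$\Delta(\nu(\hat\theta_T),\nu(\theta))\le2\Delta(\hat\nu,\nu(\theta))+1/T,$$

the first claim follows from (7).

Finally, set

$$\eta_T=\frac1T+\inf\Big\{\eta>0:\ \sup_\theta\mathbb P_\theta\big(\max_i|\kappa_i(\hat\theta_T)-\kappa_i(\theta)|>\eta\big)\le\alpha\Big\}.$$

This controls false selections by construction. The first claim gives $\eta_T\to0$, and hence the selection of every cause with probability tending to one. $\square$

### 3.2 Hidden rate networks

In [1], a cause is an ancestor in the causal graph. For the standard noisy rate model we can identify that graph as well. A *tanh network* is a stationary solution, on finitely many nodes, of

$$dX^j=\Big(-\lambda_jX^j+\vartheta_j+\sum_kw_{jk}\tanh X^k\Big)dt+\sigma_j\,dW^j,\qquad\lambda_j,\sigma_j>0.$$

After rescaling, Assumptions 1–5 hold with any set of nodes as features. So Theorem 1 applies for all values of the weights. Call $k\ne j$ a parent of $j$ if $w_{jk}\ne0$.

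**Theorem 3.** *Let a nonempty set of recorded nodes have the same path law in two tanh networks. Suppose that in the first network no node $j$ has two parents $k$ with the same pair $(|w_{jk}|,\sigma_k)$. Then the subnetworks formed by the recorded nodes and their ancestors coincide, including all parameters, up to relabelling and sign changes of hidden nodes.*

*Proof.* Suppose a set $S$ of nodes has been labelled in both networks so that $X^S$ and $\tilde X^S$ have the same law. Initially $S$ is the recorded set. The noise amplitudes agree on $S$, and we treat its nodes as the features.

Fix $j\in S$ and let $g=\sum_{k\ne j}w_{jk}\tanh x_k$. The input is additive, so $\gamma$ equals $g-\pi(g)$ up to the common factor $1/\sigma_j$. By Lemmas 3 and 5, $g\circ\psi_t-\pi(g)$ is exposed, where $\psi_t$ is the flow of $A\nabla g$.

Let $\zeta:\mathbb R\to(-1,1)$ be the increasing bijection with $\zeta'=(1-\zeta^2)^2$ and $\zeta(0)=0$. The flow satisfies $\dot x_k=\sigma_k^2w_{jk}(1-\tanh^2x_k)$. Summing over the parents of $j$,

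$$g(\psi_tx)=\sum_k|w_{jk}|\,\zeta\big(p_kt+\tau_k(x)\big),\qquad p_k=\sigma_k^2|w_{jk}|,\quad \tau_k(x)=\zeta^{-1}\big(\operatorname{sgn}(w_{jk})\tanh x_k\big).$$

By Lemma 1, we can couple the networks so that $X^S$ and the processes $g(\psi_tX)-\pi(g)$, $t\in\mathbb Q$, coincide with their counterparts. At a fixed recording time, the pairs $(p_k,\tau_k)$ are almost surely distinct within each network, because the state has a density. By the linear independence in Lemma 6 (Appendix A.2), the two sets of triples $(|w_{jk}|,p_k,\tau_k)$ coincide.

The parents of $j$ therefore correspond bijectively, with equal $(|w_{jk}|,\sigma_k)$. The hypothesis makes this bijection unique, and hence nonrandom. Equality of the $\tau_k$ shows that corresponding parents have the same paths up to a fixed sign.

No coordinate of a network almost surely equals its own negative, or another coordinate up to sign. So the correspondence agrees with the existing labels on $S$ and pairs new nodes with new nodes. Sign changes preserve the class of tanh networks. After making them, we add all parents of $j$ to $S$.

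Repeat until $S$ contains all its parents in both networks. Then $X^S$ and $\tilde X^S$ are autonomous diffusions with the same law, and so have the same drift. The functions $1$, $x_j$ and $\tanh x_k$ are linearly independent, so the parameters agree. $\square$

### 3.3 Two ways in which identification fails

**Linear couplings.** Let $X=(M,R,H)$ solve $dX=\Lambda X\,dt+d\mathbf W$, where

$$\Lambda=\frac13\begin{pmatrix}-4&-1&2\\-1&-4&2\\-1&-1&-1\end{pmatrix},\qquad\text{and put}\qquad \Omega=\frac14\begin{pmatrix}2&0&1\\0&2&1\\1&1&4\end{pmatrix}.$$

With $M$ as the feature, only Assumption 4 fails. We have $\Lambda\Omega+\Omega\Lambda^\top=-I$, so $\Omega$ is the stationary covariance. Its first two columns are eigenvectors of $\Lambda$ with eigenvalue $-1$. Hence $M$ and $R$ are independent Ornstein–Uhlenbeck processes with autocovariance $e^{-|t|}/2$, exactly as in the uncoupled network with drift $-x$. Yet a constant stimulus $u$ at $M$ drives the mean of $R$ to $-u/3$, while in the uncoupled network it has no effect on $R$.

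**No positive gain.** Let $\phi$ be the $N(0,\frac12)$ density. Choose nonzero, smooth, compactly supported functions $a(m)$ and $g(h)$ with $\int g\phi=0$ and $\sup|a|\sup|g|<1$. Define

$$p=\phi(m)\phi(h)\big(1+a(m)g(h)\big),\qquad q=\tfrac12\phi(m)a'(m)\int_{-\infty}^hg\phi,\qquad J=(\partial_hq,-\partial_mq).$$

The field $J$ is divergence-free and compactly supported. So the unit-noise diffusion with drift $\frac12\nabla\log p+J/p$ has stationary density $p$, and its drift equals $-x$ outside a compact set. The drift of $M$ is

$$-m+\frac{a'(m)g(h)}{1+a(m)g(h)},$$

a function of $(m,g(h))$. Only Assumption 3 fails.

The time-reversed diffusion has drift $\frac12\nabla\log p-J/p$ [6], whose first component is $-m$. Thus $M$ is an Ornstein–Uhlenbeck process, as in the uncoupled network. Take $R=M$. If every waveform had the same effect in both networks, then (6) and uniqueness of Laplace transforms would give the same law of $(M,W)$. This would force $W_t=M_t-M_0+\int_0^tM_\tau\,d\tau$ and hence $a'g=0$, a contradiction.

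## 4 Discussion

**Comparison with previous methods.** Constraint-based methods for partially observed dynamics [1, 3, 7, 8] read causal relations from independences under faithfulness. A do-calculus for stochastic differential equations is developed in [9]. Theorem 1 needs neither a known graph nor any independence among recorded processes. It restricts the mechanisms instead.

The closest identification results that we know are linear. Geiger et al. [10] identify direct effects in autoregressive processes with non-Gaussian noise, assuming genericity and no more hidden than observed components. They also allow Gaussian noise when there is no feedback into the hidden process, and then identify the effects up to finitely many alternatives. Hochsprung et al. [11] give generic criteria that use known lag structure and also exclude such feedback. The results of [12, 13] concern linear diffusions with a known graph, although they need only the stationary covariance. The idea that nonlinearity can help to identify a confounder appears, for static models, in [14].

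Faithfulness alone does not permit uniformly consistent inference under hidden confounding [15]. Theorem 2 is possible because Theorem 1 holds at every point of a compact class.

**Origins of the tools.** Taking commutators of the generator with the observations follows the estimation algebra of nonlinear filtering [16]. The conjugation in (2) is a form of the multiplicative transformation of pathwise filtering [17]. Large shifts are an instance of identification at infinity [18]. The second counterexample uses the idea behind Markov functions [19]. Recovering weights from the linear independence of shifted and dilated functions follows the approach of [20], which treats deterministic networks with controlled inputs. To our knowledge, the passage to the hidden input in Lemmas 3–5 is new.

**No instrument is observed.** Instrumental methods in continuous time [21] need an additional recorded process. Here the intrinsic noise of a feature plays the role of a randomised stimulus. We identify its joint law with the recording, without reconstructing its realised path.

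**Neurophysiological scope.** The assumptions cover noisy rate networks with smooth saturating couplings. They do not cover measurement error, sampling at a fixed rate, nonstationary learning, or electrodes that mix the intrinsic noises of several features. Identification holds among networks that satisfy the assumptions, and Section 3.3 shows that the recording cannot always reveal a violation. The proof uses arbitrarily large excursions, so we expect nearly linear networks to require very long recordings. We prove no convergence rate. Algorithm 1 establishes that valid inference is possible, but we give no efficient implementation or explicit thresholds, and we report no experiments.

**Contribution.** For diffusion networks satisfying Assumptions 1–5, hidden confounding with memory and feedback never prevents identification of stimulation effects. The law of the passive recording determines which features cause the response, and how the response changes under every bounded open-loop or closed-loop stimulation of those features.

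## A Supplementary material

### A.1 Standard facts about diffusions

**(F1)** Suppose an Itô equation has a drift of at most linear growth and a bounded noise coefficient. Then for all $k,T$,

$$\mathbb E^x\exp\Big(k\sup_{t\le T}|X_t|\Big)\le Ce^{C|x|},$$

where $C$ depends only on $k$, $T$, the dimension and the coefficient bounds. This follows from Gronwall's inequality and the Gaussian tail bound for continuous martingales with bounded quadratic variation.

**(F2)** Under Assumption 1, $P_t$ preserves $\mathcal E$, with bounds uniform on bounded time intervals, and $\partial_tP_t\varphi=LP_t\varphi=P_tL\varphi$ for $\varphi\in\mathcal E$. This follows from (F1) by differentiating the stochastic flow [22]. Its spatial derivatives of positive order have moments bounded uniformly in the starting point.

**(F3)** Under Assumptions 1, 2 and 5, the stationary law is unique and equivalent to Lebesgue measure, and the stationary process is ergodic [23]. The Lyapunov function $e^{\delta|x|^2}$, for small $\delta>0$, shows that exponentially bounded functions are integrable.

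### A.2 A linear independence lemma

**Lemma 6.** *Let $\zeta'=(1-\zeta^2)^2$ with $\zeta(0)=0$. For finitely many distinct pairs $(p_k,\tau_k)\in(0,\infty)\times\mathbb R$, the functions $t\mapsto\zeta(p_kt+\tau_k)$ and the constant $1$ are linearly independent on $\mathbb R$.*

*Proof.* As a solution of a polynomial differential equation, $\zeta$ continues analytically along any path in $\mathbb C$ unless $|\zeta|\to\infty$. It never reaches the equilibria $\pm1$. Along the image path, the argument of $\zeta$ equals $\int_0^\zeta dz/(1-z^2)^2$.

This differential is holomorphic at infinity and has residues $\mp\frac14$ at $\pm1$. Its integral along the positive imaginary axis is $i\pi/4$. So blow-up can occur only at points of $i\pi/4+(i\pi/2)\mathbb Z$, and $\zeta(iy)$ does blow up as $y\uparrow\pi/4$.

Suppose $\sum_kc_k\zeta(p_kt+\tau_k)$ is constant, where the sum is nonempty and every $c_k\ne0$. Let $p_1$ be maximal. Continue the identity along $t=(-\tau_1+iy)/p_1$ for $0\le y<\pi/4$. The first term blows up as $y\uparrow\pi/4$.

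Every other argument runs along a vertical segment starting on the real axis. If $p_k<p_1$, the segment ends strictly below height $\pi/4$. If $p_k=p_1$, its real part is $\tau_k-\tau_1\ne0$. In both cases the closed segment avoids the possible blow-up points. All other terms therefore stay bounded, which is a contradiction. $\square$
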